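# Characterizing Implicit Regularization Takes Half of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In several known examples, no data-independent function characterizes the implicit regularization of a neural network (NN). We determine how far this limitation extends. Let the function depend on $k$ smooth real statistics of a training set with $n$ samples in $\mathbb R^d$, and let $k^*$ be the least $k$ for which it can single out the limit of gradient flow. For fully connected NNs of any depth, with a wide first layer and Sigmoid, Softplus, tanh, SiLU or GELU activation, we prove
$$(d-1)\Big(\frac n2-\sqrt n\Big)<k^*\le d\Big\lceil \frac n2\Big\rceil .$$
This holds locally at almost every initialization and dataset for which training converges to a nondegenerate interpolating solution. The lower bound comes from a Cyclic Overlapping Mechanism and assumes nothing about the regularizer. The upper bound is attained by a weighted sum of smooth data-independent functions. Thus, asymptotically, half of the dimension of the data is necessary and sufficient.

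## 1 Introduction

An overparameterized NN can fit its training data in many ways, and gradient flow (GF) picks one of them. A common hope is that this choice minimizes a fixed function of the parameters. Vardi & Shamir (2021) showed that this fails for a ReLU neuron. Zhang, Xu, Luo & Zhang (2022) identified two overlapping mechanisms behind such failures and realized them in one-hidden-neuron NNs.

Both works suggest letting the function depend on the data in some limited way, and Zhang et al. (2022) also propose using a set of functions. Their results leave open that a single data-dependent number would be enough. This raises three questions: (i) Does the failure persist for standard NNs when the regularizer may read some statistics of the data? (ii) How many statistics are necessary? (iii) How many are sufficient?

We answer these questions up to lower-order terms. Our contributions are the following.

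- (a) We define the degree of data dependence $k^*$ of an implicit regularization. Data-independent characterization is the case $k^*=0$ (Section 4).
- (b) We give a Cyclic Overlapping Mechanism, which bounds $k^*$ from below by the asymmetry of a response matrix (Section 5).
- (c) A Three-neuron Recipe shows that this asymmetry is nearly maximal for standard NNs. Hence no function of the weights and of $(d-1)(n/2-\sqrt n)$ smooth statistics characterizes GF, even locally (Section 6.1, Theorem 6.1(a)).
- (d) A Half-data Recipe characterizes GF with $d\lceil n/2\rceil$ statistics, so the constant $1/2$ is sharp (Section 6.2, Theorem 6.1(b)).
- (e) For regularizers given by formulas, the lower bound also applies to hyperparameters tuned arbitrarily for each dataset (Corollary 6.1).

## 2 Related Works

Exact data-independent regularizers are known for models linear in their parameters (Zhang et al., 2020), diagonal linear networks (Woodworth et al., 2020), a single linear or leaky ReLU hidden neuron (Azulay et al., 2021), and commuting parametrizations (Li et al., 2022).

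On the negative side, Razin & Cohen (2020) rule out norms in matrix factorization, and Dauber et al. (2020) give obstructions in stochastic convex optimization. The closest works are Vardi & Shamir (2021) and Zhang et al. (2022). The latter exclude all data-independent functions for specially constructed activations. For positive increasing activations they consider restricted classes of functions, and their two-point overlap for Sigmoid is numerical. In our notation, these impossibility results concern the inequality $k^*\ge1$. We know of no earlier bound that grows with $n$ or $d$.

Data-dependent descriptions have been studied recently. Rudoler et al. (2026) fit parametric families of regularizers to trained weights. Whittle et al. (2026) show that ridge penalties do not reproduce GF under feature learning, and propose a penalty defined through the flow on the given training set. Our question is how many numbers any exact description must take from the data.

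Our lower bound borrows two ideas from demand theory. Asymmetry of the Slutsky matrix produces cycles of revealed preference, an idea of Ville developed by Hurwicz & Richter (1979). The rank of that asymmetry bounds the number of decision makers in a household (Browning & Chiappori, 1998), and Chiappori & Ekeland (2006) prove a local converse. In that theory there is one linear budget constraint. Here there are $n$ nonlinear constraints, whose multipliers are unknown and may vanish, and the rank has to be computed for an actual training process. For this computation we use a small-residual expansion of the kind found in Chizat et al. (2019) and Huang & Yau (2020), together with a variant of the antisymmetrical initialization of Zhang et al. (2020).

## 3 Preliminaries

**Definition 3.1 (activation).** Throughout, $\sigma:\mathbb R\to\mathbb R$ is real analytic, $\sigma'(u)\ne0$ for all sufficiently negative $u$, and for some $c_0\neq0$ and $p>0$,
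$$\sigma''(u)/\sigma'(u)\sim c_0|u|^{p-1}\qquad(u\to-\infty).$$

Sigmoid, Softplus and SiLU have $(c_0,p)=(1,1)$, tanh has $(2,1)$, and GELU has $(1,2)$.

**Definition 3.2 (model).** The model is
$$g(\theta,x)=\Phi\big(\vartheta,V\sigma(Wx)\big),\qquad \theta=(W,V,\vartheta)\in\mathbb R^M,\quad W\in\mathbb R^{m\times d},\quad V\in\mathbb R^{q\times m}.$$
Here $\Phi(\vartheta,\xi)$ is any real analytic function with $\nabla_\xi\Phi(\vartheta,0)\neq0$ for some $\vartheta$.

Taking $q=1$ and $\Phi=\xi$ gives the two-layer NN $\sum_\ell a_\ell\sigma(w_\ell\cdot x)$. For the five activations above, deeper fully connected NNs are also included, with arbitrary widths after the first layer. Indeed $\sigma'(0)>0$, so small positive weights $\vartheta$ satisfy the condition.

**Definition 3.3 (dataset and flow).** A dataset is a point $S=(X,y)=(x_i,y_i)_{i=1}^n\in\mathbb R^{n(d+1)}$. Its loss is $L_S=\frac12|e|^2$, where $e_i=y_i-g(\theta,x_i)$. Let $J$ have rows $\nabla_\theta g(\theta,x_i)^{\mathsf T}$, and let $K=JJ^{\mathsf T}$. The GF from $\theta_0$ satisfies
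$$\dot\theta=J^{\mathsf T}e,\qquad \dot e=-Ke.\tag{1}$$
The pair $(\theta_0,S)$ is *regular* if the flow converges to a point $\Theta(\theta_0,S)$ at which $e=0$ and $K\succ0$. We write $\mathcal R$ for the set of regular pairs, and $\mathcal M_S=L_S^{-1}\{0\}$.

When $\theta_0$ is fixed, we speak of regular datasets and write $\Theta(S)$. Regularity does not require $\Theta(S)$ to be close to $\theta_0$.

**Lemma 3.1.** *The set $\mathcal R$ is open and $\Theta$ is analytic on it. So is $\int_0^\infty e_j(t)\varphi(\theta(t),X)\,dt$, for every real analytic $\varphi$.*

All proofs are in the Appendix.

## 4 Regularization by Data-dependent Functions

**Definition 4.1.** Fix $\theta_0$ and an open set $\mathcal U$ of regular datasets. The implicit regularization is *characterized on $\mathcal U$ with $k$ statistics* if there are a $C^2$ map $T:\mathcal U\to\mathbb R^k$ and an arbitrary function $G:\mathbb R^M\times\mathbb R^k\to\mathbb R$ such that
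$$\operatorname*{argmin}_{\theta\in\mathcal M_S}G(\theta,T(S))=\{\Theta(S)\}\qquad\text{for all }S\in\mathcal U.\tag{2}$$
The *degree of data dependence* $k^*(\theta_0,S)$ is the least $k$ for which this is possible on some neighborhood of $S$.

Both $G$ and $T$ may depend on $\theta_0$, $n$ and $\mathcal U$, and $T$ may use the trained network.

**Examples.**

- (a) A full characterization in the sense of Zhang et al. (2022) gives $k^*=0$. This occurs for models linear in $\theta$, with $G=|\theta-\theta_0|^2$.
- (b) Taking $T(S)=S$ and $G(\theta,S)=|\theta-\Theta(S)|^2$ gives the trivial bound $k^*\le n(d+1)$.
- (c) A set of data-independent functions $G_0,\dots,G_k$ with data-dependent weights corresponds to $G(\theta,\lambda)=G_0(\theta)+\sum_j\lambda_jG_j(\theta)$.

Some regularity of $T$ or of $G$ is needed for the count to be meaningful. Otherwise an injection $\iota:\mathbb R^M\to\mathbb R$ gives (2) with $T=\iota\circ\Theta$ and $G=(\iota(\theta)-\lambda)^2$. Definition 4.1 puts the regularity on $T$. Corollary 6.1 puts it on $G$ instead.

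## 5 Overlapping Mechanism and Example

### 5.1 Cyclic Overlapping Mechanism

**Definition 5.1.** Regular datasets $S_1,\dots,S_L,S_{L+1}=S_1$ form an *overlapping cycle* if $\Theta(S_{j+1})\in\mathcal M_{S_j}$ for all $j$ and the points $\Theta(S_j)$ are not all equal.

The case $L=2$ is the two-point overlap of Zhang et al. (2022). If a level set $\{T=\lambda\}$ contains an overlapping cycle, then no $G$ satisfies (2). Indeed, $G(\Theta(S_j),\lambda)$ would be nondecreasing around the cycle and would increase strictly at some step.

To find cycles, we slide the samples along the graph of the learned function. Put $\pi_i(S)=\nabla_xg(\Theta(S),x_i)$. For $z=(z_1,\dots,z_n)\in\mathbb R^{nd}$, let $\hat z=(z_i,\pi_i\cdot z_i)_{i=1}^n$, a tangent vector to the space of datasets.

**Definition 5.2.** The *response matrix* $A=A(\theta_0,S)\in\mathbb R^{nd\times nd}$ is defined by
$$(Az)_i=\partial_\theta\nabla_xg(\Theta(S),x_i)\,\big[\partial_S\Theta\,\hat z\big].$$

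Thus $A$ records how retraining on the slid samples changes the slopes of the learned function. It plays the role of the Slutsky matrix.

We let a vector $\beta\in\mathbb C^n$ act on $\mathbb C^{nd}$ by $(\beta z)_i=\beta_iz_i$.

**Definition 5.3.** A pair $\beta,\gamma\in\mathbb C^n$ is *admissible* if each vector has at most $n/2$ zero entries and they have no common zero entry. The *asymmetry* of $A\in\mathbb C^{nd\times nd}$ is
$$r(A)=\tfrac12\min_{(\beta,\gamma)\text{ admissible}}\operatorname{rank}\big(\beta A\gamma-\gamma A^{\mathsf T}\beta\big).$$

For $n\times n$ matrices we use this definition with $d=1$. Multiplying such a matrix on the right by an invertible diagonal matrix does not change $r$.

**Lemma 5.1 (Cyclic Overlapping Mechanism).** *Let $\mathcal U$ be a nonempty open set of regular datasets on which $A$ is invertible and $r(A)>k$. Then every $C^2$ map $T:\mathcal U\to\mathbb R^k$ has a level set containing an overlapping cycle.*

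The next two lemmas reduce the hypothesis to finding a single example.

**Lemma 5.2.**

- *(a) For each integer $j$, the set $\{A\in\mathbb C^{nd\times nd}:r(A)\le j\}$ is algebraic.*
- *(b) Outside a proper algebraic subset of $\mathbb C^{n\times n}$, we have $r(D)>n/2-\sqrt n$.*

**Lemma 5.3.** *If a polynomial in the entries of $A(\theta_0,S)$ is nonzero at one regular pair, then it is nonzero almost everywhere on $\mathcal R$.*

Lemma 5.3 does not assume that $\mathcal R$ is connected.

### 5.2 Example: Inputs on a Line

Let $b_i\in\mathbb R^m$ be the gradient of the output at $x_i$ with respect to the first preactivation $Wx_i$. Then $\nabla_Wg=b_ix_i^{\mathsf T}$ and $\nabla_xg=W^{\mathsf T}b_i$. We write $b_i(t)$ for its value along the flow.

**Lemma 5.4.** *Let $(\theta_0,S)$ be regular. Suppose that all inputs and all rows of the initial $W$ lie on the first coordinate axis. Then, after grouping the entries of $z$ by input coordinate,*
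$$A=A^\parallel\oplus\underbrace{D\oplus\dots\oplus D}_{d-1},\qquad D_{ij}=b_i(\infty)\cdot\int_0^\infty e_j(t)\,b_j(t)\,dt,$$
*for some $n\times n$ matrix $A^\parallel$. In particular, $r(A)\ge(d-1)\,r(D)$.*

So it suffices to make one $n\times n$ matrix generic. This is why the width we need does not depend on $d$.

## 6 Recipes

In this section $n\ge4$, $d\ge2$ and $m\ge\frac32n(n+1)$.

### 6.1 Three-neuron Recipe

- (a) Take $x_i=(\tau_i,0,\dots,0)$ with $\tau_i=-3^{i/p}$. Fix $\vartheta$ with $\zeta=\nabla_\xi\Phi(\vartheta,0)\ne0$.
- (b) Form $m_0=n(n+1)/2$ groups of three first-layer neurons. Neuron $\ell$ has incoming weights $(w_\ell,0,\dots,0)$ and outgoing weights $a_\ell\zeta/|\zeta|^2$. All neurons in group $\nu$ share one large generic value $w_\ell=\bar w_\nu$. Any remaining neurons have $w_\ell=\bar w_1$ and $a_\ell=0$.
- (c) Require $\sum a_\ell=0$ within each group. Let $P_\nu=\sum a_\ell^2$ and $Q_\nu=\sum a_\ell^3$, summed over group $\nu$. Start from triples of the form $(-a,0,a)$, with generic $P_\nu>0$.
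- (d) Take $y_i=\Phi(\vartheta,0)+\varepsilon\rho_i$, where $\rho$ is a positive eigenvector of the initial $K$ and $\varepsilon>0$ is small.
- (e) Keeping the data fixed, perturb the triples slightly while preserving their zero sums.

To leading order, the sums of squares control the symmetric part of $D$ with its columns rescaled. The sums of cubes control its skew part independently.

**Proposition 6.1.** *The choices can be made so that the pair is regular, all minors of $A^\parallel$ and of $D$ are nonzero, and $r(D)>n/2-\sqrt n$.*

### 6.2 Half-data Recipe

Let $I=\{1,\dots,\lceil n/2\rceil\}$ and $k=d|I|$. Fix a regular dataset $S_*$ at which $A$ is invertible and the block $A_{I,I^c}$ is injective.

- (a) For a small $\eta>0$, take the statistics
$$T_i(S)=x_i-\eta\,\pi_i(S),\qquad i\in I.$$
These are half of the inputs, each displaced along the learned slope.
- (b) Choose an analytic left inverse $\Psi$ of $\Theta$ near $\Theta(S_*)$. Write $S'=(x'_i,y'_i)_i=\Psi(\theta)$.
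- (c) For a large $C$, set
$$G(\theta,\lambda)=\sum_{i\in I}\Big(g(\theta,x_i')-\frac{|x_i'-\lambda_i|^2}{2\eta}\Big)+C\Big(|\theta-\Theta(S')|^2+|T(S')-\lambda|^2\Big).\tag{3}$$
- (d) Drop the multiple of $|\lambda|^2$ from (3), and interpolate to a large constant away from $\Theta(S_*)$.

Each statistic is used twice. The second term of (3) enforces $T(S')=T(S)$, and the first then enforces $x'_i=x_i$ for $i\in I$. Together these are $2k\ge nd$ conditions.

**Proposition 6.2.** *The recipe gives an analytic $T$ and functions $G_0,\dots,G_k\in C^\infty(\mathbb R^M)$ such that $G_0+\sum_{j=1}^k\lambda_jG_j$ satisfies (2) near $S_*$.*

### 6.3 Main Theorems

**Theorem 6.1.** *Let $n\ge4$, $d\ge2$ and $m\ge\frac32n(n+1)$. The set $\mathcal R$ is nonempty and has an open subset $\mathcal R_0$ of full measure in $\mathcal R$ such that, for every $(\theta_0,S_*)\in\mathcal R_0$, the following hold.*

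- *(a) If $k\le(d-1)(n/2-\sqrt n)$, every $C^2$ map from a neighborhood of $S_*$ to $\mathbb R^k$ is constant on some overlapping cycle.*
- *(b) Near $S_*$, the implicit regularization is characterized by a weighted sum of $d\lceil n/2\rceil+1$ smooth data-independent functions. One weight is $1$ and the others are analytic in the data.*

*Consequently, on $\mathcal R_0$,*
$$(d-1)\Big(\frac n2-\sqrt n\Big)<k^*\le d\Big\lceil\frac n2\Big\rceil,$$
*so that $k^*=\frac{nd}2\big(1+O(n^{-1/2}+d^{-1})\big)$.*

**Remark 6.1.** Almost every $\theta_0$ has regular datasets. The analytic function $\det K(\theta_0,X)$ is not identically zero, and wherever it is nonzero, all labels near the initial outputs give regular pairs. By Fubini's theorem, for almost every $\theta_0$, Theorem 6.1 applies at almost every regular dataset.

Call a function *tame* if it is definable in the structure $\mathbb R_{\rm an,exp}$. This includes every finite formula built from arithmetic, $\exp$, $\log$, real powers, maxima, singular values, and analytic functions restricted to compact boxes.

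**Corollary 6.1 (tuned hyperparameters).** *For almost every $\theta_0$ the following holds. Let $k\le(d-1)(n/2-\sqrt n)$, and take any countable collection of tame functions $G:\mathbb R^M\times\mathbb R^k\to\mathbb R$. Then for almost every regular $S$, there are no $G$ in the collection and $\lambda\in\mathbb R^k$ for which $\Theta(S)$ is a strict local minimizer of $G(\cdot,\lambda)$ on $\mathcal M_S$.*

**Corollary 6.2 (one function for almost all data).** *For almost every $\theta_0$, a single $C^\infty$ function $G$ and $d\lceil n/2\rceil$ analytic statistics satisfy (2) on an open set of full measure among the regular datasets.*

## 7 Conclusions and Discussion

### 7.1 Generalization of the Recipes

Lemmas 5.1 and 5.3 and Proposition 6.2 hold for any analytic model. To treat another architecture, it is therefore enough to find one regular pair with a suitable response matrix.

Our example uses width of order $n^2$ and no first-layer biases. We do not know whether width of order $n$ suffices. The case $d=1$, nonsmooth activations, merely continuous statistics and the exact lower-order term also remain open.

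### 7.2 Conclusion

The failure of data-independent functions extends to functions of almost $nd/2$ statistics, and no further. In contrast, the linearization of the same NN has $k^*=0$.

These statements concern exact characterization, and they do not preclude simple approximate descriptions. Also, the Half-data Recipe is built from the training map itself. It measures how much information a characterization needs, and does not give a cheaper way to train.

## A Appendix

### Proof of Lemma 3.1

First consider a regular pair with zero residual, at which $K\succeq2\kappa\,\mathrm{Id}$ with $\kappa>0$. Extend $g$ and $\varphi$ holomorphically to a complex neighborhood on which $J$ and $\varphi$ are bounded and $K$ is within $\kappa$ of its central value. While a complex solution of (1) stays in this neighborhood,
$$|e(t)|\le\exp(-\kappa t)|e(0)|,\qquad|\theta(t)-\theta(0)|\le C|e(0)|.$$
Solutions starting close enough to the center therefore never leave. The trajectories and the integrals converge uniformly, so their limits are holomorphic. For real initial data the limit has $K\succ0$.

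Every regular trajectory comes this close to its own limit in finite time, and the finite-time flow is analytic in $(\theta_0,S)$. This proves the general case. ∎

### Proof of Lemma 5.1

Define
$$h_i(S,S')=g(\Theta(S'),x_i)-y_i .$$
Then $h(S,S)=0$, and $h(S,S')=0$ exactly when $\Theta(S')\in\mathcal M_S$. On the diagonal $S'=S$, define one-forms $\omega_i=\partial_{S'}h_i$ and bilinear forms $B_i=\partial_S\partial_{S'}h_i$. Differentiating $h(S,S)=0$ gives $\omega_i=dy_i-\pi_i\cdot dx_i$. Therefore
$$\ker\omega=\{\hat z:z\in\mathbb R^{nd}\},\qquad B_i(\hat z,\hat z')=z_i\cdot(Az')_i,\qquad d\omega_i(\delta,\delta')=B_i(\delta,\delta')-B_i(\delta',\delta).\tag{4}$$
The last identity holds because $\partial_{S'}^2h_i$ is symmetric.

Since $\omega=J\,\partial_S\Theta$, any vector in the kernel of $\partial_S\Theta$ has the form $\hat z$ with $Az=0$. So $\Theta$ is an immersion wherever $A$ is invertible. We shrink $\mathcal U$ so that $\Theta$ is injective on it.

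Suppose that no level set of $T$ contains an overlapping cycle. For $I\subseteq[n]$, let $T^I=(T,(x_i,y_i)_{i\in I})$. Choose $S_*\in\mathcal U$ maximizing the sum, over all $I$, of the ranks of $dT^I$ and of $(dT^I,\omega)$. By lower semicontinuity, all these ranks are constant near $S_*$. At $S_*$, set
$$Z=\{z:dT(\hat z)=0\},\qquad Z_I=\{z\in Z:z_i=0\text{ for }i\in I\}.$$
The subspace $Z$ has codimension at most $k$ in $\mathbb R^{nd}$.

**Step 1.** *For every $I\ne[n]$ there is a nonzero $\mu\in\mathbb R^n$, vanishing on $I$, such that the form $(\mu z)\cdot Az'$ is symmetric on $Z_I$.*

Near $S_*$, the level set $F$ of $T^I$ through $S_*$ is a $C^2$ manifold. Its tangent space at $S_*$ meets $\ker\omega$ in $\{\hat z:z\in Z_I\}$. For $i\in I$, the function $h_i$ vanishes on $F\times F$. In this step we therefore keep only the components of $h,\omega,B$ indexed by $I^c$. The restriction of $\omega$ to $F$ has constant rank.

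Suppose this rank is less than $|I^c|$. Then there is a nowhere zero $C^1$ vector $\mu(S)$ with $\sum\mu_i\omega_i=0$ on $F$ near $S_*$. Take the exterior derivative and evaluate on $\ker\omega$. This gives $\sum\mu_i\,d\omega_i=0$ there, which by (4) is the claim.

Now suppose the rank is $|I^c|$ and the claim fails. Then the vectors $d\omega(\hat z,\hat z')$, with $z,z'\in Z_I$, span $\mathbb R^{I^c}$. Choose pairs $(z^j,z'^j)$, $j\in I^c$, whose values $\Omega_j=d\omega(\hat z^j,\hat z'^j)$ form a basis. We will construct a cycle.

Take $C^2$ coordinates $(u,v)\in Z_I\times\mathbb R^{I^c}$ on $F$, centered at $S_*$. Choose them so that at the origin the direction $u$ is the tangent vector $\hat u$, and $\omega=dv$. Write $B(u,u')$ for $B(\hat u,\hat u')$. Since $h$ vanishes on the diagonal, Taylor's formula gives a vector-valued quadratic form $f$ such that, for $u,u'=O(\varepsilon)$ and $v,v'=O(\varepsilon^2)$,
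$$h\big((u,v),(u',v')\big)=v'-v+f(u')-f(u)+B(u,u'-u)+o(\varepsilon^2).\tag{5}$$
By the implicit function theorem, the equation $h=0$ determines $v'$ as a $C^2$ function of $(u,v,u')$, whose linear part is $v$.

For $s\in[-1,1]^{I^c}$, traverse in turn the parallelograms
$$0\to z^j\to z^j+s_jz'^j\to s_jz'^j\to0 .$$
Direct integration gives $\oint B(u,du)=\sum_js_j\Omega_j$. Divide each side into $N$ equal steps, obtaining points $u_1=0,u_2,\dots,u_{L+1}=0$. Starting from $v_1=0$, solve successively
$$h\big((\varepsilon u_l,v_l),(\varepsilon u_{l+1},v_{l+1})\big)=0,\qquad l=1,\dots,L.$$
The terms $f$ in (5) telescope. Hence, uniformly in $s$,
$$-\varepsilon^{-2}v_{L+1}(s)=\sum_js_j\Omega_j+O(1/N)+o(1),$$
where $o(1)$ refers to $\varepsilon\to0$ with $N$ fixed.

Take $N$ large and then $\varepsilon$ small. In the basis $(\Omega_j)$, the error is then a continuous map from the cube to itself. Brouwer's theorem, applied to its negative, gives $s$ with $v_{L+1}(s)=0$. For this $s$ the chain of datasets closes up. It is nonconstant because $z^j\neq0$, and $\Theta$ is injective. So it is an overlapping cycle in $F$, a contradiction.

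**Step 2.** *We have $r(A)\le k$ at $S_*$.*

Set $I_0=\emptyset$. Given $I_{l-1}$, let $\mu^l$ be the vector that Step 1 provides for it, and put $I_l=I_{l-1}\cup\operatorname{supp}\mu^l$. Stop at the first $j$ with $|I_j|\ge n/2$, and write $I=I_{j-1}$. The pair
$$\beta=\mathbf 1_I+\mu^j,\qquad\gamma=\mathbf 1_{I^c}$$
is admissible. The matrix $\beta A\gamma-\gamma A^{\mathsf T}\beta$ represents the skew form
$$\Omega(z,z')=(\beta z)\cdot A\gamma z'-(\beta z')\cdot A\gamma z.$$

Consider the subspace
$$Z'=Z_I\oplus\bigoplus_{l<j}\mu^lZ_{I_{l-1}}.$$
The summands have disjoint supports, and $\dim\mu^lZ_{I_{l-1}}=\dim Z_{I_{l-1}}-\dim Z_{I_l}$. Thus $\dim Z'=\dim Z$. The form $\Omega$ vanishes on $Z'$, by the following three cases.

- On two vectors of $Z_I$, it vanishes by the choice of $\mu^j$.
- On two vectors supported in $I$, it vanishes because $\gamma$ annihilates both.
- Let $l<j$, $z'\in Z_{I_{l-1}}$ and $z\in Z_I\subseteq Z_{I_{l-1}}$. Then $\Omega(\mu^lz',z)=(\mu^lz')\cdot Az=(\mu^lz)\cdot Az'=0$, since $\mu^lz=0$.

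A skew form vanishing on a subspace of codimension at most $k$ has rank at most $2k$. Hence $r(A)\le k$, contrary to the hypothesis. ∎

### Proof of Lemma 5.2

The rank in Definition 5.3 is unchanged if one pair $(\beta_i,\gamma_i)$, or the whole vector $\beta$, is multiplied by a nonzero scalar.

(a) For an admissible pair, the ratios $|\beta_i/\gamma_i|\in[0,\infty]$ have a finite positive median. Rescale so that $1$ is a median and $\max(|\beta_i|,|\gamma_i|)=1$ for every $i$. Then at least $n/2$ of the $|\beta_i|$ equal $1$, and so do at least $n/2$ of the $|\gamma_i|$. The pairs with these properties form a compact set, and all of them are admissible. Therefore $\{r\le j\}$ is closed in the Euclidean topology.

This set is also the projection of a constructible set, so it is constructible by Chevalley's theorem. A closed constructible subset of $\mathbb C^N$ is algebraic.

(b) Let $j$ be an integer with $0\le j\le n/2-\sqrt n$. For a fixed admissible pair, consider the algebraic cone
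$$Y=\{D:\operatorname{rank}(\beta D\gamma-\gamma D^{\mathsf T}\beta)\le2j\}.$$
Partition $[n]=R\sqcup R'$ into sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, with the zeros of $\gamma$ in $R$ and the zeros of $\beta$ in $R'$. On the linear space $\mathcal E$ of matrices supported on $R\times R'$, the rank above equals $2\operatorname{rank}D$. So $Y\cap\mathcal E$ has codimension
$$(\lfloor n/2\rfloor-j)(\lceil n/2\rceil-j)\ge(n/2-j)^2-\tfrac14>n-1$$
in $\mathcal E$.

Each irreducible component $Y'$ of $Y$ contains $0$, and hence meets $\mathcal E$. The affine dimension theorem gives $\dim(Y'\cap\mathcal E)\ge\dim Y'+\dim\mathcal E-n^2$. Thus $Y$ has codimension at least $n$.

Finally, rescale so that for each $i$ either $(\beta_i,\gamma_i)=(1,0)$ or $\gamma_i=1$. Among the indices of the second kind, we can also make one nonzero $\beta_i$ equal to $1$, if there is one. The admissible pairs are thus represented by finitely many algebraic families of dimension at most $n-1$. The union of the corresponding cones has dimension at most $n^2-1$. ∎

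### Proof of Lemma 5.3

Use coordinates $(\theta_0,X,e)$, where $e$ is the initial residual. Let $\mathcal K=\{(\theta_0,X):K\succ0\}$. Let $\mathcal O$ be the ring of functions $f_1/f_2$ on $\mathcal K$, where $f_1,f_2$ are analytic on all of $\mathbb R^M\times\mathbb R^{nd}$ and $f_2$ has no zero on $\mathcal K$. This ring is closed under differentiation. A member that vanishes on a nonempty open set vanishes identically.

Near $e=0$, expand $\Theta=\sum_j\Theta_j$ in homogeneous polynomials of $e$, with $\Theta_0=\theta_0$. Since $\Theta$ is constant along solutions of (1),
$$(\partial_e\Theta_j)\,Ke=(\partial_{\theta_0}\Theta_{j-1})\,J^{\mathsf T}e\qquad(j\ge1).\tag{6}$$
On homogeneous polynomials of degree $j$, the eigenvalues of the operator $f\mapsto(\partial_ef)Ke$ are sums of $j$ eigenvalues of $K$. It is therefore invertible on $\mathcal K$. By Cramer's rule and induction, all coefficients of all $\Theta_j$ lie in $\mathcal O$.

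The entries of $A$ are polynomials in the derivatives of $\Theta$ and in the derivatives of $g$ at $(\theta_0,x_i)$ and $(\Theta,x_i)$. So for any polynomial $\mathcal P$, the Taylor coefficients of $\mathcal P(A)$ in $e$ also lie in $\mathcal O$.

Every connected component of $\mathcal R$ contains a point with $e=0$, because the path $(\theta(t),S)$, $0\le t\le\infty$, stays in $\mathcal R$. Suppose $\mathcal P(A)$ vanishes identically on one component. Its Taylor coefficients then vanish on an open subset of $\mathcal K$, and hence on all of $\mathcal K$. So $\mathcal P(A)$ vanishes on every component, contrary to the hypothesis. Thus it is a nonzero analytic function on each component, and its zero set is null. ∎

### Proof of Lemma 5.4

Write $x_i=(\tau_i,x_i^\perp)$ and $W=(w,W^\perp)$. If only the $\tau_i$ and the labels vary, then $W^\perp$ stays zero, and so does $\nabla_{x^\perp}g$. Hence $A$ preserves the first-coordinate subspace. Call its restriction $A^\parallel$.

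Now let every $z_i$ be orthogonal to the first axis. Then $\pi_i\cdot z_i=0$, so $\hat z$ does not change the labels. Negating all $x_i^\perp$ and $W^\perp$ simultaneously is a symmetry of the flow that fixes $\theta_0$. All components of $\Theta$ other than $W^\perp$ are therefore even in $(x_i^\perp)_i$, and have zero derivative along $\hat z$. By (1),
$$W^\perp(\infty)=\sum_j\Big(\int_0^\infty e_jb_j\,dt\Big)(x_j^\perp)^{\mathsf T}.$$
The integrals are analytic by Lemma 3.1. So the derivative along $\hat z$ at $x^\perp=0$ is obtained by replacing $x_j^\perp$ with $z_j$.

At an input on the first axis, $b_i$ does not depend on $W^\perp$. From $\nabla_xg=W^{\mathsf T}b_i$ we conclude that $(Az)_i=\sum_jD_{ij}z_j$. ∎

### Proof of Proposition 6.1

**Step 1: the incoming weights.** Put $\psi_i(w)=\sigma'(w\tau_i)$. We restrict to $w$ so large that all $w\tau_i$ lie in a half-line on which $\sigma$ and $\sigma'$ have no zeros. By Definition 3.1, as $w\to\infty$,
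$$\psi_i'/\psi_i\sim-c_03^iw^{p-1},\qquad\log|\psi_i|\sim-c_03^iw^p/p.$$
Consider the three families
$$\{\psi_i\psi_j\}_{i\le j},\qquad\{\psi_i\psi_j'-\psi_j\psi_i'\}_{i<j},\qquad\{\tau_i\psi_i,\ \psi_i+w\psi_i'\}_{i\le n}.\tag{7}$$
The sums $3^i+3^j$ with $i\le j$ are distinct. Moreover,
$$\psi_i\psi_j'-\psi_j\psi_i'\sim c_0(3^i-3^j)w^{p-1}\psi_i\psi_j,\qquad \psi_i+w\psi_i'\sim-c_03^iw^p\psi_i .$$
Within each family, the absolute ratio of two different members therefore tends to $0$ or $\infty$. So each family is linearly independent.

For $N$ independent analytic functions, the matrix of values at $N$ points is nonsingular for almost every choice of the points. Each family in (7) has at most $m_0$ members. We can thus fix $\bar w_1,\dots,\bar w_{m_0}$ so that every subfamily with $N$ members has a nonsingular matrix of values at $\bar w_1,\dots,\bar w_N$.

**Step 2: the initial kernel.** The zero sums give $V\sigma(Wx)=0$ for all $x$. At the input $(\tau,0,\dots,0)$, the components of $\nabla_\theta g(\theta_0,\cdot)$ along $w_\ell$, the $\ell$-th column of $V$, and $\vartheta$ are respectively
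$$a_\ell\,\tau\sigma'(w_\ell\tau),\qquad\sigma(w_\ell\tau)\,\zeta,\qquad\nabla_\vartheta\Phi(\vartheta,0).\tag{8}$$
Also $(b_i)_\ell=a_\ell\psi_i(w_\ell)$. Hence, at initialization,
$$\Gamma_{ij}:=b_i\cdot b_j=\sum_\nu P_\nu\,(\psi_i\psi_j)(\bar w_\nu),$$
$$K_{ij}=\tau_i\tau_j\Gamma_{ij}+|\zeta|^2\sum_\ell\sigma(w_\ell\tau_i)\sigma(w_\ell\tau_j)+|\nabla_\vartheta\Phi(\vartheta,0)|^2 .$$
These matrices depend on $a$ only through $P$. By Step 1 the matrices $\psi\psi^{\mathsf T}(\bar w_\nu)$ span all symmetric matrices, so $\Gamma\succ0$ and $K\succ0$. By Lemma 3.1, the pair is regular for small $\varepsilon$.

All entries of $K$ are positive. Perron's theorem gives a vector $\rho$ with positive entries and $K\rho=\kappa\rho$.

**Step 3: the minors of $A^\parallel$.** Let $f_i$ be the $\tau$-derivative of the vector (8) at $\tau_i$. Let $\Pi$ be the orthogonal projection onto the kernel of the initial $J$, and put $H_{ij}=f_i\cdot\Pi f_j$.

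By (6), $\Theta=\theta_0+J^{\mathsf T}K^{-1}e+O(|e|^2)$, with an analytic remainder. Here $e=\varepsilon\rho$. For $z$ in the first-coordinate subspace, the derivative of the initial residual along $\hat z$ is $O(\varepsilon)$. It follows that $\partial_S\Theta\,\hat z=O(\varepsilon)$ and
$$\Pi\,\partial_S\Theta\,\hat z=\varepsilon\sum_j(K^{-1}\rho)_j\,z_j\,\Pi f_j+O(\varepsilon^2).$$
By (4), $\partial_S\Theta\,\hat z$ lies in the kernel of the final Jacobian, which is $J+O(\varepsilon)$. So its component orthogonal to $\ker J$ is $O(\varepsilon^2)$. Therefore
$$A^\parallel=\varepsilon H\operatorname{diag}(K^{-1}\rho)+O(\varepsilon^2).\tag{9}$$

Let $R,R'\subseteq[n]$ have equal size. By the Schur complement formula, $\det K\cdot\det H_{R,R'}$ is the determinant of the matrix of inner products between two lists of vectors. The first list consists of the rows of $J$ and $(f_i)_{i\in R}$, and the second of the rows of $J$ and $(f_i)_{i\in R'}$. By (8), this matrix equals
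$$M_0+\sum_\nu P_\nu\,U_R(\bar w_\nu)U_{R'}(\bar w_\nu)^{\mathsf T},\qquad U_R=\big((\tau_i\psi_i)_{i\le n},(\psi_i+w\psi_i')_{i\in R}\big),$$
where $M_0$ does not depend on $a$.

In its determinant, the coefficient of $P_1\cdots P_{n+|R|}$ is the product of two of the nonzero determinants from Step 1. So for generic $P$, all minors of $H$ are nonzero. Fix such a $P$, and then fix $\rho$. By (9), all minors of $A^\parallel$ are nonzero for small $\varepsilon>0$.

**Step 4: expansion of $D$.** Now let the triples vary near their chosen values, with zero sums and with $\rho$ fixed. By the Vandermonde determinant, $(P,Q)$ are local coordinates for them.

Put $\alpha_j(t)=\int_0^te_j$ and $\tilde D_{ij}=D_{ij}/\alpha_j(\infty)$. The numerator and denominator are analytic in $(P,Q,\varepsilon)$ and vanish at $\varepsilon=0$. Moreover $\alpha_j(\infty)/\varepsilon\to(K^{-1}\rho)_j\neq0$. So $\tilde D$ is analytic through $\varepsilon=0$.

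Let $c_{jl}$ be the derivative of $b_j$ in the direction $\nabla_\theta g(\theta,x_l)$, so that $\dot b_j=\sum_le_lc_{jl}$. Integration by parts gives
$$\tilde D_{ij}=b_i(\infty)\cdot b_j(\infty)-\sum_l\int_0^\infty\frac{\alpha_j(t)}{\alpha_j(\infty)}\,e_l(t)\;b_i(\infty)\cdot c_{jl}(t)\,dt .$$
We have $\theta(t)=\theta_0+O(\varepsilon)$. By (1), $e(t)=\varepsilon\exp(-Kt)\rho$ up to an error $O(\varepsilon^2)$ that decays exponentially in $t$. Hence
$$\tilde D_{ij}=b_i(\infty)\cdot b_j(\infty)-\varepsilon E_{ij}+O(\varepsilon^2),\qquad E_{ij}=\sum_lC_{jl}\;b_i(0)\cdot c_{jl}(0),\tag{10}$$
where
$$C_{jl}=\int_0^\infty\frac{\big(K^{-1}(\mathrm{Id}-\exp(-Kt))\rho\big)_j}{(K^{-1}\rho)_j}\,\big(\exp(-Kt)\rho\big)_l\,dt .$$
The coefficients $C_{jl}$ do not depend on $Q$. At the chosen $P$ we have $K\rho=\kappa\rho$, and so $C_{jl}=\rho_l/(2\kappa)$.

It remains to compute $c_{jl}(0)$. For general parameters, $(b_j)_\ell=\psi_j(w_\ell)\,V_\ell\cdot\nabla_\xi\Phi(\vartheta,\xi_j)$, where $V_\ell$ is the $\ell$-th column of $V$ and $\xi_j=V\sigma(Wx_j)$. In the direction (8) with $\tau=\tau_l$, the derivative of $\xi_j$ is
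$$\Big(\sum_\ell\sigma(w_\ell\tau_j)\sigma(w_\ell\tau_l)+\tau_j\tau_l\Gamma_{jl}/|\zeta|^2\Big)\zeta .$$
So the derivative $N_{jl}$ of $|\zeta|^{-2}\zeta\cdot\nabla_\xi\Phi(\vartheta,\xi_j)$ in that direction does not depend on $Q$. The product rule gives
$$(c_{jl}(0))_\ell=a_\ell^2\,\tau_l\,(\psi_l\psi_j')(w_\ell)+|\zeta|^2\sigma(w_\ell\tau_l)\psi_j(w_\ell)+a_\ell N_{jl}\,\psi_j(w_\ell).$$
Multiply by $a_\ell\psi_i(w_\ell)$ and sum over $\ell$. The middle term cancels within each group, which leaves
$$b_i(0)\cdot c_{jl}(0)=\sum_\nu Q_\nu\,\tau_l\,(\psi_l\psi_i\psi_j')(\bar w_\nu)+N_{jl}\Gamma_{ij}.\tag{11}$$

**Step 5: $\tilde D$ fills an open set.** The first term in (10) is symmetric. Thus the map
$$(P,Q)\mapsto\big(\tilde D+\tilde D^{\mathsf T},\ \varepsilon^{-1}(\tilde D^{\mathsf T}-\tilde D)\big)\tag{12}$$
is jointly analytic in $(P,Q,\varepsilon)$ through $\varepsilon=0$, where it equals $(2\Gamma,E-E^{\mathsf T})$.

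The matrix $\Gamma$ does not depend on $Q$, and its $P$-derivatives span the symmetric matrices. By (11), at the chosen point,
$$\frac{\partial(E_{ij}-E_{ji})}{\partial Q_\nu}=\frac1{2\kappa}\Big(\sum_l\rho_l\tau_l\psi_l(\bar w_\nu)\Big)\,(\psi_i\psi_j'-\psi_j\psi_i')(\bar w_\nu).$$
The sum is nonzero because all its terms have the same sign. By Step 1, these derivatives span the skew matrices. So (12) is a submersion at the chosen point for $\varepsilon=0$, and hence for small $\varepsilon$.

Fix such an $\varepsilon>0$. Every neighborhood of the chosen $(P,Q)$ is then mapped by $\tilde D$ onto a set containing an open subset of $\mathbb R^{n\times n}$. Such a set lies in no proper algebraic subset of $\mathbb C^{n\times n}$. By Lemma 5.2(b), an arbitrarily small perturbation gives a $\tilde D$ with all minors nonzero and $r(\tilde D)>n/2-\sqrt n$.

Both properties pass to $D=\tilde D\operatorname{diag}(\alpha(\infty))$. The minors of $A^\parallel$ remain nonzero by continuity. ∎

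### Proof of Proposition 6.2

We use $h$ and (4) from the proof of Lemma 5.1. Since $A$ is invertible, $\Theta$ is an analytic immersion at $S_*$, so the local left inverse $\Psi$ exists.

The map
$$(S,S')\mapsto\big(S,\ (x_i')_{i\in I},\ (\pi_i(S'))_{i\in I},\ h(S,S')\big)$$
is an immersion at $(S_*,S_*)$. Indeed, a vector in the kernel of its differential has the form $(0,\hat z)$, with $z_i=0$ and $(Az)_i=0$ for all $i\in I$. Injectivity of $A_{I,I^c}$ then gives $z=0$. So the map is locally injective, and there is a small ball $\mathcal U_0$ around $S_*$ such that, for $S,S'\in\mathcal U_0$,
$$h(S,S')=0\ \text{ and }\ (x_i',\pi_i(S'))=(x_i,\pi_i(S))\text{ for all }i\in I\quad\Longrightarrow\quad S'=S.\tag{13}$$

Take a small ball $\mathcal V$ around $\Theta(S_*)$ with $\Psi(\mathcal V)\subset\mathcal U_0$. Take a smaller ball $\mathcal U\subset\mathcal U_0$ around $S_*$ on which $\Psi\circ\Theta$ is the identity and whose image under $\Theta$ is relatively compact in $\mathcal V$. Choose $\eta$ so that $\|\nabla_x^2g(\theta,x)\|\le1/(2\eta)$ whenever $\theta\in\mathcal V$ and $x$ is an input of a dataset in $\mathcal U_0$.

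Let $S\in\mathcal U$, $\lambda=T(S)$, $\theta\in\mathcal M_S\cap\mathcal V$ and $S'=\Psi(\theta)$. Put
$$\phi_i(x)=g(\theta,x)-\frac{|x-\lambda_i|^2}{2\eta},\qquad\Delta=|\theta-\Theta(S')|^2+|T(S')-\lambda|^2.$$
Since $g(\theta,x_i)=y_i=g(\Theta(S),x_i)$, formula (3) gives
$$G(\theta,\lambda)-G(\Theta(S),\lambda)=\sum_{i\in I}\big(\phi_i(x_i')-\phi_i(x_i)\big)+C\Delta .$$
The bound $\nabla^2\phi_i\preceq-\mathrm{Id}/(2\eta)$ and Young's inequality yield
$$\phi_i(x_i')-\phi_i(x_i)\ge\frac{|x_i'-x_i|^2}{8\eta}-2\eta|\nabla\phi_i(x_i')|^2 .$$
By the definition of $T$,
$$\nabla\phi_i(x_i')=\nabla_xg(\theta,x_i')-\nabla_xg(\Theta(S'),x_i')+\frac{\lambda_i-T_i(S')}{\eta}.$$
Thus $2\eta\sum_i|\nabla\phi_i(x_i')|^2\le C_1\Delta$, with $C_1$ independent of $S$ and $\theta$. Taking $C=C_1+1$, we obtain
$$G(\theta,\lambda)-G(\Theta(S),\lambda)\ge\Delta+\frac1{8\eta}\sum_{i\in I}|x_i'-x_i|^2 .$$

Suppose the right side vanishes. Then $\theta=\Theta(S')$, so $h(S,S')=0$. For $i\in I$ we also have $x_i'=x_i$ and $T_i(S')=T_i(S)$, so $\pi_i(S')=\pi_i(S)$. By (13), $S'=S$. Hence $\Theta(S)$ is the unique minimizer on $\mathcal M_S\cap\mathcal V$.

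Finally, $\tilde G=G-(C-\frac1{2\eta})|\lambda|^2$ is affine in $\lambda$ and has the same minimizers. Choose a smooth $\chi:\mathbb R^M\to[0,1]$, compactly supported in $\mathcal V$ and equal to $1$ on $\Theta(\mathcal U)$. Choose $C_2>\sup_{S\in\mathcal U}\tilde G(\Theta(S),T(S))$. Then $\chi\tilde G+(1-\chi)C_2$ is smooth, is affine in $\lambda$, and satisfies (2) on $\mathcal U$. ∎

### Proof of Theorem 6.1

Let $A_0$ be the response matrix from Proposition 6.1, and let $I=\{1,\dots,\lceil n/2\rceil\}$. By Lemma 5.4, $A_0$ is invertible, its block $(A_0)_{I,I^c}$ is injective, and $r(A_0)>(d-1)(n/2-\sqrt n)$.

By Lemma 5.2(a), some polynomial vanishes on $\{A:r(A)\le(d-1)(n/2-\sqrt n)\}$ but not at $A_0$. Taking its real or imaginary part, we get a real polynomial with the same property on real matrices. Multiply it by $\det A$ and by a maximal minor of $A_{I,I^c}$ that is nonzero at $A_0$. Call the product $\mathcal P$.

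The set $\mathcal R_0=\{(\theta_0,S)\in\mathcal R:\mathcal P(A)\ne0\}$ is open, and has full measure in $\mathcal R$ by Lemma 5.3. Part (a) now follows from Lemma 5.1, and part (b) from Proposition 6.2. ∎

### Proof of Corollary 6.1

The structure $\mathbb R_{\rm an,exp}$ is o-minimal (van den Dries & Miller, 1994). We use three standard consequences (van den Dries, 1998):

- a definable set with empty interior is null;
- a definable family of nonempty sets has a definable selection;
- a definable map on an open set is $C^2$ on a dense open subset.

Take $\theta_0$ as in Remark 6.1, and suppose the exceptional datasets do not form a null set. By countability, we can fix one function $G$ and two compact rational boxes $\mathcal B_1,\mathcal B_2$, with $\{\theta_0\}\times\mathcal B_1\subset\mathcal R_0$ and $\Theta(\mathcal B_1)\subset\mathcal B_2$, such that the set
$$\{(S,\lambda):S\in\mathcal B_1,\ \Theta(S)\text{ uniquely minimizes }G(\cdot,\lambda)\text{ on }\mathcal M_S\cap\mathcal B_2\}$$
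has a non-null projection to $\mathcal B_1$. This set is definable, because $\Theta$ and $g$ enter only through their restrictions to compact boxes.

It therefore has a $C^2$ selection $\lambda=T(S)$ on some open subset of $\mathcal B_1$. By Theorem 6.1(a), $T$ is constant on an overlapping cycle in that subset. All limit points of the cycle lie in $\mathcal B_2$, so the argument after Definition 5.1 gives a contradiction. ∎

### Proof of Corollary 6.2

Take $\theta_0$ as in Remark 6.1. By Vitali's covering theorem, almost all regular datasets are covered by countably many disjoint open balls, on the $j$-th of which Theorem 6.1(b) gives a bounded analytic $T^{(j)}$ and a smooth $G^{(j)}$.

After an invertible affine change of $\lambda$, we may assume that $T^{(j)}$ takes values in the unit ball around $(4j,0,\dots,0)$. Let $\chi_j$ be smooth, equal to $1$ on this unit ball, and supported in the concentric ball of radius $3/2$. Put $T=T^{(j)}$ on the $j$-th ball of datasets, and
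$$G(\theta,\lambda)=\sum_j\chi_j(\lambda)\,G^{(j)}(\theta,\lambda).$$
The sum is locally finite, so $G$ is smooth, and (2) holds on the union of the balls. ∎
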